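# OPTIMAL RECOVERY AND A COLLECTIVE PHASE TRANSITION FOR EXTENSIVELY MANY *2D*-PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-population model for image rows, the row covariance matrices share an eigenbasis and differ in their spikes. We determine how accurately this basis can be estimated when the number of spikes is proportional to the dimension, up to full rank. We assume Gaussian rows, a white baseline, known row correlations and a growing number of populations. The spikes are individually small, have nearly orthogonal profiles across populations, and fall into finitely many strength classes. We prove a lower bound on the error of every estimator and show that it is attained, except possibly at countably many signal levels. If no class exceeds the finite-rank threshold, only a vanishing fraction of the spiked components can be recovered. Once one class exceeds it, classes strictly below it become recoverable, and the finite-rank accuracy is no longer optimal. At full rank with equal strengths, the optimal squared cosine is given at every signal level by an explicit scalar equation. The optimal estimators are not shown to run in polynomial time.

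*Key words and phrases:* Common principal components, *2D*-PCA, Lower bound, Phase transition, Random matrix theory.

## 1. Introduction

Two-dimensional principal component analysis (Yang et al., 2004) summarizes images $\mathbf W_1,\dots,\mathbf W_n\in\mathbb R^{h\times p}$ by the leading eigenvectors of

$$\mathbf G=\frac1{(n-1)h}\sum_{i=1}^n(\mathbf W_i-\overline{\mathbf W})^\top(\mathbf W_i-\overline{\mathbf W}).$$

Liu, Yang and Jiang (2026) studied $\mathbf G$ when the rows come from $\tau$ populations with covariance matrices $\mathbf U(\mathbf D_0+\boldsymbol\Lambda_r)\mathbf U^\top$. With finitely many spikes, they obtained a threshold criterion that treats each component separately, and they counted the components that pass it. Every column of $\mathbf U$, however, may have a variance that changes from row to row. We ask how many columns any method can then recover, and how well.

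Exact answers are available at small rank. In the rank-one Gaussian matrix model with signal-to-noise ratio $\alpha$ and an isotropic Gaussian prior, the optimal squared cosine is $(1-1/\alpha)_+$ (Lelarge and Miolane, 2019). We call this the *finite-rank value*. For heterogeneous groups, Hong et al. (2023) found the optimal weights for PCA, and Behne and Reeves (2022) proved a matching rank-one lower bound. Yang, Sen and Lu (2026) treated finitely many views with correlated spikes. Chen, Handschy and Lerman (2021) and Barbier, Ko and Rahman (2024) allowed a slowly growing number of independent spikes and found that the rank-one answer persists.

Less is known when the rank is proportional to $p$. The asymptotic theory of common principal components in Flury (1986) keeps $p$ fixed, and the nonasymptotic bounds of Wahl (2022) do not locate a threshold. A single rotationally invariant matrix can be denoised optimally (Bun et al., 2016; Troiani et al., 2022), but this does not identify its factors. Factor recovery has been explored by statistical physics methods (Barbier et al., 2025). The multi-population model has a regime in which the full-rank problem can be solved exactly. Under Assumptions 1–3 below (Gaussian rows, white baseline, small spikes with nearly orthogonal profiles), our contributions are the following.

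1. We bound the accuracy of every estimator by a finite-dimensional variational formula. The bound is attained outside a countable set of signal levels. When $p=O(n)$ and $\tau\log p=o(p)$, attaining it does not require knowledge of the spike profiles.

2. We show that no criterion treating components separately can describe this regime. A class of arbitrarily small strength is recoverable if the remaining components are sufficiently strong and numerous. This can happen while $\mathbb E\mathbf G=\mathbf I_p$.

3. For $p$ components of equal strength $\alpha$, we evaluate the formula. The threshold is $\alpha=1$, the optimum strictly exceeds the finite-rank value above it, and the error is asymptotically halved as $\alpha\to\infty$.

The proof adapts the interpolations of Krzakala, Xu and Zdeborová (2016) and El Alaoui and Krzakala (2018). Here they leave $p$ order parameters, coupled by orthogonality, and a rearrangement inequality reduces these to one per class. Barbier, Ko and Rahman (2024) made a reduction in the same spirit for independent spikes.

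Section 2 gives the model and the optimal accuracy. Section 3 describes the phase transition, Section 4 treats equal strengths, and Section 5 concludes. Proofs are in the Supplementary Materials.

## 2. Extensive Rank: Optimal Accuracy of the Components

### 2.1 Model Formulation

Throughout, $n,p\to\infty$, and $\tau$ and the population sizes may depend on $p$.

**Assumption 1.** The matrix $\mathbf U=(u_1,\dots,u_p)$ is Haar orthogonal. Given $\mathbf U$, the images are i.i.d. centered Gaussian. Their rows form $\tau$ known, independent populations of sizes $h_1,\dots,h_\tau$. Rows of population $r$ have covariance
$$\boldsymbol\Sigma^{(r)}=\mathbf U(\mathbf I_p+\boldsymbol\Lambda_r)\mathbf U^\top,\qquad \boldsymbol\Lambda_r=\operatorname{diag}(\lambda_1^{(r)},\dots,\lambda_p^{(r)}),$$
and cross-covariance $\rho_r\boldsymbol\Sigma^{(r)}$, where $\rho_r\in[0,1)$ is known.

Decorrelating the rows gives $n_r=nh_r$ independent observations from population $r$. Put $N=nh$ and define the *profile* of component $m$ by
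$$\xi_m=\big(\sqrt{n_r/p}\,\lambda_m^{(r)}\big)_{r\le\tau}\in\mathbb R^\tau .$$

**Assumption 2.** The indices $1,\dots,p$ are split into classes $\mathcal I_0,\dots,\mathcal I_L$, with $L$ fixed and $|\mathcal I_k|/p\to\kappa_k$. Class $k\ge1$ has $\kappa_k>0$ and a fixed strength $\alpha_k>0$. Class $0$ has $\alpha_0=0$ and is absent if $\kappa_0=0$.

The subscript $k$ refers to classes, and $i,j,m$ refer to components. Thus $\alpha_m=\alpha_k$ for $m\in\mathcal I_k$, and likewise for other vectors indexed by classes. Components outside $\mathcal I_0$ are *active*.

**Assumption 3.** For some $\epsilon_p\to0$,
$$\max_{m,r}|\lambda_m^{(r)}|\le\epsilon_p,\qquad \max_{i,j}\big|\xi_i^\top\xi_j-\alpha_i\mathbf 1_{\{i=j\}}\big|\le\epsilon_p .$$

The spikes may have either sign. Assumption 3 requires $\tau\to\infty$, whereas Liu, Yang and Jiang (2026) keep $\tau$ fixed. For $\mathbf D_0=\mathbf I_p$ and $\rho_r=0$, their criterion reduces to $h^{-1}\sum_rh_r\lambda_m^{(r)}>\sqrt{p/N}$. By the Cauchy–Schwarz inequality, this implies $\|\xi_m\|^2>1$.

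An *estimator* is a possibly randomized list of unit vectors $\hat u_1,\dots,\hat u_p$, not necessarily orthogonal. Its accuracy for component $m$ is
$$Z_m=\max_j(\hat u_j^\top u_m)^2 .$$

### 2.2 The Variational Formula

For $\gamma\in[0,\infty)^p$, consider the auxiliary observations
$$z_m=\sqrt{\gamma_m}\,u_m+w_m,\qquad w_m\sim\mathcal N(0,\mathbf I_p/p)\ \text{ independently}. \tag{2.1}$$
Set $F_{m,p}(\gamma)=\mathbb E\|\mathbb E(u_m\mid z_1,\dots,z_p)\|^2$. The Cauchy transform of a measure $\mu$ is $\int(z-x)^{-1}\mu(\mathrm dx)$.

**Lemma 1 (Auxiliary model).** *Suppose Assumption 2 holds and $\gamma$ is fixed, positive and constant on classes. Let $(s_1,s_2)$ be the unique pair of Cauchy transforms of symmetric finite positive measures that solves*
$$s_1=\sum_k\kappa_k\frac{\gamma_k(z-s_1)}{\Delta_k},\qquad s_2=\sum_k\kappa_k\frac{z-\gamma_ks_2}{\Delta_k},\qquad \Delta_k=(z-s_1)(z-\gamma_ks_2)-\gamma_k^2. \tag{2.2}$$
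*Let $\mu_k$ have Cauchy transform $(z-s_1)/\Delta_k$, and put $\mu=\sum_k\kappa_k\mu_k$. There is an odd function $f$, with $|f|\le1$, such that $f\,\mathrm d\mu$ has Cauchy transform $s_1/(z-s_1)$. For $m\in\mathcal I_k$,*
$$F_{m,p}(\gamma)\to F_k(\gamma):=\int f^2\,\mathrm d\mu_k .$$

Define $\psi(\gamma)=\frac12\int_0^1\sum_k\kappa_k\gamma_kF_k(t\gamma)\,\mathrm dt$. This function is Lipschitz (Section S1), so it extends to $\gamma\ge0$. For $q\in[0,\infty)^L$, put
$$\Psi(q)=\psi(0,\alpha_1q_1,\dots,\alpha_Lq_L)-\frac14\sum_{k=1}^L\kappa_k\alpha_kq_k^2. \tag{2.3}$$
Its maximizers lie in $[0,1]^L$. Let $q_k^-$ and $q_k^+$ be the smallest and largest values of $q_k$ among them.

**Theorem 1 (Optimal accuracy).** *Suppose Assumptions 1–3 hold.*

*(i) For every $\delta>0$ there is $c>0$ such that, for large $p$, every estimator satisfies*
$$\mathbb P\Big\{\frac1p\sum_{m\notin\mathcal I_0}(Z_m-q_m^+)_+>\delta\Big\}\le e^{-cp^2},$$
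*even if it uses $\boldsymbol\Lambda_1,\dots,\boldsymbol\Lambda_\tau$.*

*(ii) Some estimator using $\boldsymbol\Lambda_1,\dots,\boldsymbol\Lambda_\tau$ satisfies*
$$\frac1p\sum_{m\notin\mathcal I_0}(q_m^--Z_m)_+\to0\quad\text{in probability}.$$
*If $p=O(n)$ and $\tau\log p=o(p)$, it suffices to know the class sizes, the strengths and $\epsilon_p$ in place of the $\boldsymbol\Lambda_r$.*

*(iii) For strengths $(t\alpha_1,\dots,t\alpha_L)$, we have $q^-=q^+$ for all but countably many $t>0$.*

**Remark 1.** Applying an independent Haar rotation to the data, and undoing it afterwards, makes (ii) hold for every fixed $\mathbf U$. Hence, when $q^-=q^+$, their common value is also the minimax accuracy.

## 3. Collective Phase: Phase Transition for the Components

Define
$$\beta_0=\sum_{k=1}^L\kappa_k(1-1/\alpha_k)_+^2 .$$

**Theorem 2 (Phase transition).** *Suppose Assumptions 1–3 hold.*

*(i) If $\max_k\alpha_k\le1$, then $q^+=0$.*

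*(ii) If $\max_k\alpha_k>1$, then every class with $\alpha_k>1-\beta_0$ has $q_k^->(1-1/\alpha_k)_+$.*

*(iii) Every active class has $q_k^+\le(1-\kappa_0/\alpha_k)_+$.*

Thus the onset of recovery stays at the finite-rank threshold, even at full rank. Beyond the onset, the components help each other, because each estimated direction restricts where the others can lie. Parts (ii) and (iii) return the finite-rank value as the active fraction $1-\kappa_0$ tends to zero.

**Example 1.** Let $p/n\to c\in(0,\infty)$, $h_r=1$ and $\tau=2\lceil\log^2p\rceil$. Set $\lambda_m^{(r)}=\pm\sqrt{\alpha_mp/N}$, with independent uniform signs for $r\le\tau/2$ and the opposite signs in the other half. By Hoeffding's inequality, Assumption 3 holds with probability tending to one. Fix such signs. Then $\mathbb E(\mathbf G\mid\mathbf U)=\mathbf I_p$, so the pooled covariance has no spike.

Take $(\kappa_1,\alpha_1)=(0.9,10)$ and $(\kappa_2,\alpha_2)=(0.1,0.3)$. Here $1-\beta_0=0.271$. All but $o(p)$ components are therefore recovered with accuracy bounded away from zero, without knowledge of the signs. Letting $\kappa_1\uparrow1$ and $\alpha_1\to\infty$ allows $\alpha_2$ to be arbitrarily small.

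## 4. Explicit Solution for Equal Strengths

For $t=1/\gamma$ and $y\in(-1,1)$, put
$$w=\frac1{1-y^2},\qquad P=tw-1-\frac{t^2}4w(w-1),$$
and define
$$F(\gamma)=\frac1{\pi t}\int_{-1}^1y^2\,\{t(2w^2-w)-1\}\sqrt{P_+}\,\mathrm dy. \tag{4.1}$$

**Theorem 3 (Full rank).** *Suppose Assumptions 1–3 hold with a single class, of size $p$ and strength $\alpha$. Then $q^-=q^+=q(\alpha)$ for every $\alpha>0$. For $\alpha\le1$, $q(\alpha)=0$. For $\alpha>1$, $q(\alpha)$ is the unique positive solution of*
$$q=F(\alpha q).$$
*The function $q$ is continuous, exceeds $1-1/\alpha$ for $\alpha>1$, and satisfies $1-q(\alpha)\sim1/(2\alpha)$ as $\alpha\to\infty$.*

**Example 2.** We have $F(1)=9\sqrt3/(4\pi)-2/3$. At $\alpha=1/F(1)\approx1.743$, the optimal squared cosine is therefore about $0.574$. The finite-rank value is about $0.426$.

## 5. Conclusion

In the regime of Assumptions 1–3, formula (2.3) bounds the accuracy of any method, and the bound is sharp outside a countable set of signal levels. The recoverable components can be far more numerous than the spikes of the pooled covariance, and their thresholds must be determined jointly. Our estimators use posterior sampling and, for unknown profiles, exhaustive search. Efficient algorithms, colored baselines and spikes of constant size are not treated here.

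## Supplementary Materials

We write $\mathrm dV$ for Haar measure on $O(p)$, $v_m$ for the columns of $V$, and $A\cdot B=\operatorname{tr}A^\top B$. We use the Hanson–Wright inequality in the following form: for standard Gaussian $g$,
$$\mathbb P\big\{|g^\top Ag-\operatorname{tr}A|>C(\|A\|_F\sqrt u+\|A\|u)\big\}\le2e^{-u}.$$

### S1. Proof of Lemma 1

Let $\Gamma=\operatorname{diag}(\gamma_m)$ and $J=(z_1,\dots,z_p)\Gamma^{1/2}$. The log-likelihood ratio of (2.1) against pure noise is
$$\mathcal L_\gamma(V)=p\,J\cdot V-\frac p2\sum_m\gamma_m .$$
Write $J=\sum_ix_ia_ib_i^\top$ for the singular value decomposition. For odd $\varphi$, put $\varphi(J)=\sum_i\varphi(x_i)a_ib_i^\top$.

The posterior mean $M$ of $\mathbf U$ is the gradient of $p^{-1}\log\int e^{pJ\cdot V}\mathrm dV$. This is a convex function of the singular values, invariant under permutations and sign changes. Also $\|M\|\le1$. Hence $M=\varphi(J)$ for a random odd nondecreasing $\varphi$ with $|\varphi|\le1$.

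By invariance, take $\mathbf U=\mathbf I$. Let $R_{11},R_{12},R_{22}$ be the blocks of
$$\begin{pmatrix}z\mathbf I&-J\\-J^\top&z\mathbf I\end{pmatrix}^{-1}.$$
Theorem 1.1 of Hachem et al. (2013) approximates in $L^2$ the resolvent entries of a bounded deterministic matrix plus noise with a separable variance profile. For $J^\top$, their system (1.3) at the point $z^2$ is (2.2), with $s_1=-z\delta$ and $s_2=-z\tilde\delta$. Applied to $J^\top$ and $J$, the theorem gives
$$(R_{22})_{mm}\to(z-s_1)/\Delta_k\quad(m\in\mathcal I_k),\qquad p^{-1}\operatorname{tr}R_{11}\to s_2 .$$
Gaussian integration by parts in the identity $zR_{22}-J^\top R_{12}=\mathbf I$ gives
$$\gamma_k\mathbb E(R_{12})_{mm}=(z-\gamma_ks_2)\,\mathbb E(R_{22})_{mm}-1+o(1).$$
With the Poincaré inequality, this yields $p^{-1}\operatorname{tr}R_{12}\to\sum_k\kappa_k\gamma_k/\Delta_k=s_1/(z-s_1)$ in probability. Consequently the measures
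$$\mu^{(p)}=\frac1{2p}\sum_i(\delta_{x_i}+\delta_{-x_i}),\qquad \nu^{(p)}=\frac1{2p}\sum_ia_i^\top b_i\,(\delta_{x_i}-\delta_{-x_i})$$
converge weakly in probability to $\mu$ and $f\,\mathrm d\mu$. The function $f$ exists because $|\nu^{(p)}|\le\mu^{(p)}$.

Since $\operatorname{tr}R_{11}=\operatorname{tr}R_{22}$, the Cauchy transform of $\mu$ is $s_2$. From $\operatorname{Im}\{\Delta_k/(z-s_1)\}\ge\gamma_k|\operatorname{Im}s_2|$ we get $|\operatorname{Im}s_2|^2\le\sum_k\kappa_k/\gamma_k$. So $\mu$ has no atoms, and the distribution functions of the positive measures $\mu^{(p)}$ and $\mu^{(p)}+\nu^{(p)}$ converge uniformly. Therefore
$$\frac1p\|\mathbf U-\varphi(J)\|_F^2=1-2\int\varphi\,\mathrm d\nu^{(p)}+\int\varphi^2\mathrm d\mu^{(p)}\to1-\int f^2\mathrm d\mu+\int(\varphi-f)^2\mathrm d\mu .$$
This holds for each bounded continuous odd $\varphi$, and uniformly over nondecreasing odd $\varphi$ bounded by one.

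The uniform statement gives $\liminf p^{-1}\mathbb E\|\mathbf U-M\|_F^2\ge1-\int f^2\mathrm d\mu$. By the projection property of the posterior mean, every bounded continuous odd $\varphi$ then satisfies
$$\limsup p^{-1}\mathbb E\|M-\varphi(J)\|_F^2\le\int(\varphi-f)^2\mathrm d\mu .$$
The average squared column norm of $\varphi(J)$ over $\mathcal I_k$ tends to $\int\varphi^2\mathrm d\mu_k$. Letting $\varphi\to f$ in $L^2(\mu)$ and using exchangeability within classes proves the lemma. ∎

We record two consequences. Put $\psi_p(\gamma)=p^{-2}\mathbb E\log\int e^{\mathcal L_\gamma}\mathrm dV$. The I-MMSE identity (Guo, Shamai and Verdú, 2005) gives
$$\partial\psi_p/\partial\gamma_m=F_{m,p}(\gamma)/(2p),\qquad 0\le F_{m,p}\le1. \tag{S.1}$$

First, on vectors that are constant on classes, the $\psi_p$ are uniformly Lipschitz and converge locally uniformly to $\psi$.

Second, $F_{m,p}$ is nondecreasing in every $\gamma_j$, because decreasing $\gamma_j$ amounts to adding noise. Hence $\psi_p$ has nonnegative mixed derivatives, that is, it is *supermodular*. The same property passes to $\Psi$.

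### S2. Posterior Overlaps

**Proposition S1.** *Suppose Assumptions 1–3 hold. Let $V$ be drawn from the posterior of $\mathbf U$ given the images. For each $\delta>0$ there is $c>0$ such that, for large $p$, the following hold with probability at least $1-e^{-cp^2}$:*

*(a) $\sum_{m\notin\mathcal I_0}\operatorname{dist}\big(|u_m^\top v_m|,[q_m^-,q_m^+]\big)\le\delta p$;*

*(b) if $q^-=q^+$, then $\sum_{i\ne j}(u_i^\top v_j)^4\le\delta p$.*

*The bounds are uniform over spikes satisfying Assumption 3 with a given $\epsilon_p$.*

**Proof.** By invariance, take $\mathbf U=\mathbf I$.

*Step 1: the likelihood.* Write the decorrelated rows as $\Sigma_r^{1/2}g_{rl}$, $l\le n_r$, where $\Sigma_r=\mathbf I+\boldsymbol\Lambda_r$ and the $g_{rl}$ are standard Gaussian. Up to terms free of $V$, the log-likelihood is $\frac12\sum_{r,l}g_{rl}^\top B_r(V)g_{rl}$, where
$$B_r(V)=\Sigma_r^{1/2}V\boldsymbol\Lambda_r\Sigma_r^{-1}V^\top\Sigma_r^{1/2}.$$
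Let $H(V)$ be this expression minus its mean, and set
$$\mathcal K(V,V')=\frac12\sum_{r,l}g_{rl}^\top B_r(V)B_r(V')g_{rl},\qquad \mathcal C(V,V')=\frac p2\sum_m\alpha_m(v_m^\top v_m')^2 .$$

We have $\sum_rn_r\|\boldsymbol\Lambda_r\|_F^2\le Cp^2$ and $\|\Sigma_r-\mathbf I\|\le\epsilon_p$. Since $\sum_{i,j}(v_i^\top v_j')^2=p$, Assumption 3 also gives
$$\frac12\sum_rn_r\operatorname{tr}(V\boldsymbol\Lambda_rV^\top V'\boldsymbol\Lambda_rV'^\top)=\frac p2\sum_{i,j}\xi_i^\top\xi_j\,(v_i^\top v_j')^2=\mathcal C(V,V')+O(\epsilon_pp^2).$$
It follows that $\mathbb E\mathcal K=\mathcal C+O(\epsilon_pp^2)$ uniformly. Likewise, the mean log-likelihood is a constant plus $\mathcal C(\mathbf I,V)+O(\epsilon_pp^2)$. For a set $\mathcal S$ of positive measure, define
$$\Phi(\mathcal S)=\log\int_{\mathcal S}\exp\Big\{H(V)+\mathcal C(\mathbf I,V)-\frac p4\sum_m\alpha_m\Big\}\mathrm dV .$$
The posterior mass of $\mathcal S$ is then $\exp\{\Phi(\mathcal S)-\Phi(O(p))+o(p^2)\}$.

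*Step 2: Gaussian comparison and concentration.* The difference $\mathcal K-\mathbb E\mathcal K$ is a four-linear form evaluated at $(V,V,V',V')$. At any four contractions, this form is a centered Gaussian quadratic form with Frobenius norm $O(\epsilon_pp)$ and operator norm $O(\epsilon_p^2)$. Its supremum over contractions is at most twice its maximum over four $1/8$-nets in operator norm, each of size at most $17^{p^2}$. Hanson–Wright therefore gives
$$\mathbb P\{\sup|\mathcal K-\mathcal C|>C\epsilon_pp^2x\}\le e^{-xp^2},\qquad x\ge1. \tag{S.2}$$

Define $\Phi^G$ like $\Phi$, with $H$ replaced by an independent centered Gaussian field $H^G$ of covariance $\mathcal C$. Interpolate along $\sqrt t\,H+\sqrt{1-t}\,H^G$, as in Nourdin, Peccati and Viens (2014). The identity $\mathbb E\{(g^\top Bg-\operatorname{tr}B)\phi(g)\}=\mathbb E\{g^\top B\nabla\phi(g)\}$ gives
$$\mathbb E\Phi(\mathcal S)-\mathbb E\Phi^G(\mathcal S)=\frac12\int_0^1\mathbb E\big\langle D(V,V)-D(V,V')\big\rangle_t\,\mathrm dt,\qquad D=\mathcal K-\mathcal C. \tag{S.3}$$
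Here $\langle\cdot\rangle_t$ averages two independent draws from the interpolating Gibbs measure on $\mathcal S$. By (S.2), the right side is $o(p^2)$, uniformly in $\mathcal S$.

Next, $\|\nabla_g\Phi(\mathcal S)\|^2\le2\sup_V\mathcal K(V,V)$. By (S.2), this is $O(p^2)$ in expectation, and also on a convex set of probability at least $1-e^{-p^2}$. Apply Gaussian concentration to a Lipschitz extension from that set, and use the Poincaré inequality to locate the center. For each $\eta>0$ and large $p$,
$$\mathbb P\{|\Phi(\mathcal S)-\mathbb E\Phi^G(\mathcal S)|>\eta p^2\}\le e^{-c(\eta)p^2}. \tag{S.4}$$

*Step 3: the total mass.* The exponent in $\Phi^G$ is the log-likelihood ratio for observing each matrix $\sqrt{p\alpha_m/2}\,u_mu_m^\top$ in independent standard Gaussian noise. Fix $q$. Combine these observations, at strengths $t\alpha_m$, with (2.1) at $\gamma_m=(1-t)\alpha_mq_m$. By the I-MMSE identity, the $t$-derivative of the expected log marginal likelihood ratio is
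$$\frac p4\sum_m\alpha_m\mathbb E\langle V_{mm}^2-2q_mV_{mm}\rangle_t\ge-\frac p4\sum_m\alpha_mq_m^2 .$$
Integrating, with $q$ a maximizer of $\Psi$, gives
$$\mathbb E\Phi^G(O(p))\ge p^2\{\max\Psi-o(1)\}. \tag{S.5}$$

*Step 4: restricted masses.* Fix any $a\in[0,1]^p$ and write $\alpha a=(\alpha_ma_m)_m$. Apply the interpolation (S.3) to $H^G$ and the centered part of $\mathcal L_{\alpha a}$. Their covariances differ by
$$D(V,V')=\frac p2\sum_m\alpha_m\{(v_m^\top v_m'-a_m)^2-a_m^2\},$$
so the interpolation error is at most $\frac p4\sum_m\alpha_m(1-a_m)^2$. Completing the square in $\mathcal C(\mathbf I,V)$ yields
$$\mathbb E\Phi^G(\mathcal S)\le\mathbb E\log\int_{\mathcal S}e^{\mathcal L_{\alpha a}}\mathrm dV-\frac p4\sum_m\alpha_ma_m^2+\frac p2\sup_{V\in\mathcal S}\sum_m\alpha_m(V_{mm}-a_m)^2. \tag{S.6}$$

*Step 5: proof of (a).* The posterior is invariant under column sign changes. At the cost of a factor $2^p$, we may restrict to $V_{mm}\ge0$. Cover this region by the $p^p$ cells
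$$\mathcal S_a=\{V:a_m\le V_{mm}\le a_m+1/p\ \text{ for all }m\},\qquad a_m\in\{0,1/p,\dots,1-1/p\}.$$
By (S.6),
$$p^{-2}\mathbb E\Phi^G(\mathcal S_a)\le\psi_p(\alpha a)-\frac1{4p}\sum_m\alpha_ma_m^2+o(1).$$

The inequality of Lorentz (1953) states that, among random vectors with given marginals, the comonotone one maximizes the expectation of a continuous supermodular function. Permute $a$ uniformly at random within each class. This leaves $\psi_p(\alpha a)$ unchanged and gives all coordinates in class $k$ a common marginal law. Let $A_k$ be its quantile function. Lorentz's inequality and the uniform convergence of $\psi_p$ give
$$p^{-2}\mathbb E\Phi^G(\mathcal S_a)\le\int_0^1\Psi\big(A_1(s),\dots,A_L(s)\big)\,\mathrm ds+o(1),$$
uniformly in $a$.

Suppose $\mathcal S_a$ contains a matrix violating (a). Then, on a set of $s$ of measure at least $\delta/4$, some $A_k(s)$ is at distance at least $\delta/4$ from $[q_k^-,q_k^+]$. By compactness, the integral is at most $\max\Psi-c(\delta)$. Now (S.4), (S.5) and a union bound over the cells prove (a).

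*Step 6: proof of (b).* Write $q=q^\pm$, and suppose $\sum_{i\ne j}V_{ij}^4>\delta p$. At least $\delta p/2$ off-diagonal entries have $V_{ij}^2\ge\delta/2$, and each row or column contains at most $2/\delta$ of them. We can therefore choose $\delta^2p/8$ of them in distinct rows and columns. So $\Pi\cdot V\ge\delta'p$ for some signed partial permutation matrix $\Pi$ with zero diagonal, where $\delta'>0$ depends only on $\delta$.

Let $O$ be Haar distributed on $\prod_kSO(|\mathcal I_k|)$, acting within classes. For fixed $V$, the function $(O\Pi O^\top)\cdot V$ has mean zero and is $2\sqrt p$-Lipschitz in $O$. On a product of such groups of dimensions at least $d$, a centered $\ell$-Lipschitz function exceeds $x$ with probability at most $\exp\{-(d-2)x^2/(24\ell^2)\}$ (Meckes, 2019, Theorem 5.17). Hence
$$\mathbb P_O\{(O\Pi O^\top)\cdot V\ge\delta'p\}\le e^{-c'p^2}.$$
At $\gamma=\alpha q$, the law of $J$ is invariant under conjugation by $O$. Averaging over $O$ and applying Jensen's inequality gives
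$$\mathbb E\log\int_{\{\Pi\cdot V\ge\delta'p\}}e^{\mathcal L_{\alpha q}}\mathrm dV\le p^2\{\psi_p(\alpha q)-c'\}.$$

By (a) and sign invariance, we may also impose $\sum_{m\notin\mathcal I_0}|V_{mm}-q_m|\le\delta''p$, with $\delta''$ as small as we wish. For the resulting set, (S.6) with $a=q$ gives the bound $p^2\{\max\Psi-c'+C\delta''+o(1)\}$. There are at most $(2p+1)^p$ choices of $\Pi$, so (S.4) and (S.5) prove (b). ∎

### S3. Proof of Theorem 1

Given the data, $\mathbf U$ and independent posterior draws are i.i.d. Hence Proposition S1 applies to any two of them.

**Part (i).** On the event in question, there are a set $S$ of at least $\delta p/2$ active indices and a map $j:S\to\{1,\dots,p\}$ such that
$$(\hat u_{j(m)}^\top u_m)^2\ge q_m^++\delta/2\qquad\text{for all }m\in S.$$
Fix $(S,j)$ and let $\theta$ be the probability of this event. Take $T=\lceil4/\delta\rceil$ posterior draws $V^1,\dots,V^T$. By Jensen's inequality, all of them satisfy the same event with probability at least $\theta^T$.

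In that case, for $m\in S$, a signed average of $v_m^1,\dots,v_m^T$ has squared norm at least $q_m^++\delta/2$. The average of $|v_m^{l\top}v_m^{l'}|$ over $l\ne l'$ is then at least $q_m^++\delta/4$. So some pair of draws has
$$\sum_{m\in S}\big(|v_m^{l\top}v_m^{l'}|-q_m^+\big)_+\ge\delta^2p/8 .$$
Proposition S1(a) gives $\theta^T\le T^2e^{-cp^2}$. A union bound over at most $(p+1)^p$ pairs $(S,j)$ completes the proof.

**Part (iii).** By supermodularity, the compact set of maximizers is closed under coordinatewise minima and maxima. Hence $q^-$ and $q^+$ are maximizers. For strengths $t\alpha$, the substitution $\gamma_k=t\alpha_kq_k$ turns the maximum into
$$\max_{\gamma\ge0}\Big\{\psi(0,\gamma)-\frac1t\sum_k\frac{\kappa_k\gamma_k^2}{4\alpha_k}\Big\}.$$
This is convex in $1/t$, so it is differentiable outside a countable set. At a point of differentiability, all maximizers have the same value of $\sum_k\kappa_k\gamma_k^2/\alpha_k$. Since $q^-\le q^+$, the two are equal there.

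**Part (ii).** It suffices to treat $q^-=q^+=q$. Indeed, using only $\lfloor tn\rfloor$ images changes the strengths to $t\alpha$. Let $t\uparrow1$ through values with a unique maximizer. Every limit point of these maximizers maximizes $\Psi$, and so dominates $q^-$. A diagonal argument then gives the general case.

*Known profiles.* We align the signs of posterior draws by a Ramsey argument familiar from the study of equiangular lines (Balla et al., 2018). Fix a large integer $d$ and take $T=4^d$ draws. By Proposition S1(a), for all but $o_{\mathbb P}(p)$ active $m$, every inner product between two of $u_m,v_m^1,\dots,v_m^T$ is within $1/d$ of $\pm q_m$.

Consider such an $m$ with $q_m>0$. By Ramsey's theorem, some $d$ of the draws have mutual inner products of one sign. For large $d$ that sign is positive, since otherwise their sum would have negative squared norm. Their average $\bar v$ satisfies $\|\bar v\|^2=q_m+O(1/d)$.

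Split these draws by the sign of their inner product with $u_m$, into groups of sizes $d_\pm$ with averages $\bar v_\pm$. If both groups are nonempty, then
$$(2q_m-2/d)^2\le\|\bar v_+-\bar v_-\|^2\le1/d_++1/d_-+4/d .$$
Thus $\min d_\pm=O(1)$, and $|u_m^\top\bar v|=q_m+O(1/d)$.

Set $\hat u_m=\bar v/\|\bar v\|$ whenever $m$ is active, $q_m>0$, and some $d$ draws have all mutual inner products within $1/d$ of $q_m$. Otherwise set $\hat u_m=v_m^1$. Let $d\to\infty$ slowly and write $a_{ij}=u_i^\top\hat u_j$. With Proposition S1(b), we obtain
$$\sum_{m\notin\mathcal I_0}|a_{mm}^2-q_m|=o_{\mathbb P}(p),\qquad\sum_{i\ne j}a_{ij}^4=o_{\mathbb P}(p). \tag{S.7}$$
This proves the first claim. The matrix $\hat U=(\hat u_1,\dots,\hat u_p)$ is a sum of $T$ orthogonal matrices times bounded diagonal matrices. Hence $\|\hat U\|\le CT$ for any data, and $T$ may grow as slowly as we wish.

*Unknown profiles.* By relabeling, fix the classes. Among the arrays satisfying Assumption 3, take a $p^{-2}$-net $\mathcal N$ for the distance $\max_m\|\xi_m-\xi_m'\|$. We can arrange $\log|\mathcal N|\le Cp\tau\log p$. Moving the true array to the net changes the law of the data by $O(p^{-2})$ in Kullback–Leibler divergence. We may therefore assume that the true array belongs to $\mathcal N$.

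Hold out $\lceil\eta n\rceil$ images, where $\eta\to0$ and $\tau\log p=o(\eta p)$. For each $\xi'\in\mathcal N$, compute the preceding estimator from the other images as if $\xi'$ were true. Let $S_r$ be the second-moment matrix of the held-out decorrelated rows of population $r$, and put
$$\hat b_j=\big(\sqrt{n_r/p}\;\hat u_j^\top(S_r-\mathbf I)\hat u_j\big)_{r\le\tau}.$$
Its conditional mean is $b_j=\sum_ia_{ij}^2\xi_i$.

For fixed unit vectors $\zeta_j\in\mathbb R^\tau$, the sum $\sum_j\zeta_j^\top(\hat b_j-b_j)$ is a centered Gaussian quadratic form. Its Frobenius norm is $O(T^2/\sqrt\eta)$ and its operator norm is $O\{T^2/(\eta\sqrt{np})\}$. Apply Hanson–Wright with $u=Cp\tau\log p$, and take a union bound over $\mathcal N$ and over $1/2$-nets for the $\zeta_j$. Since $u/\eta=o(p^2)$ and $p=O(n)$, we get
$$\max_{\xi'\in\mathcal N}\sum_j\|\hat b_j-b_j\|=o_{\mathbb P}(p).$$

Select the candidate minimizing $\sum_{j\notin\mathcal I_0}\|\hat b_j-q_j\xi_j'\|$. For the true array this criterion is $o_{\mathbb P}(p)$, by (S.7) and the bound
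$$\Big\|\sum_{i\ne j}a_{ij}^2\xi_i\Big\|^2\le C\sum_{i\ne j}a_{ij}^4+\epsilon_p .$$
So, with probability tending to one, the selected candidate has $\|b_j-q_j\xi_j'\|=o(1)$ uniformly over all but $o(p)$ active $j$. Call these indices good.

Both arrays satisfy Assumption 3. Computing $b_j^\top b_{j'}$ in two ways gives, uniformly over good $j,j'$,
$$\sum_i\alpha_ia_{ij}^2a_{ij'}^2=\alpha_jq_j^2\mathbf 1_{\{j=j'\}}+o(1).$$
Fix $\delta>0$. The case $j\ne j'$ shows that each active $i$ has $a_{ij}^2>\delta$ for at most one good $j$. Summing the case $j=j'$ then gives
$$\sum_{j\notin\mathcal I_0}\alpha_jq_j^2\le\sum_{i\notin\mathcal I_0}\alpha_iZ_i^2+C\delta p+o(p).$$
Part (i) gives $\sum_{i\notin\mathcal I_0}(Z_i-q_i)_+=o_{\mathbb P}(p)$. Since $\delta$ is arbitrary, it follows that $\sum_{i\notin\mathcal I_0}(q_i-Z_i)_+=o_{\mathbb P}(p)$. ∎

### S4. The Scalar Function

**Lemma S1.** *For a single class of size $p$, the limit in Lemma 1 is the continuous function (4.1). It satisfies $\gamma/(1+\gamma)\le F(\gamma)<\gamma$, and $F(\gamma)/\gamma$ is strictly decreasing. Moreover, $1-F(\gamma)\sim1/(2\gamma)$ as $\gamma\to\infty$.*

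**Proof.** We use the subordination parametrization of Biane (1997). For one class, $s_1=\gamma s_2$. Dilate the spectrum by $t=1/\gamma$, and put $\zeta=tz$ and $\omega=t(z-s_1)$. Then (2.2) becomes
$$\zeta=\omega+\frac{t\omega}{\omega^2-1}. \tag{S.8}$$
The Cauchy transforms of the dilated $\mu$ and $f\,\mathrm d\mu$ are $\omega/(\omega^2-1)$ and $1/(\omega^2-1)$.

At a real point $\zeta=x$ of positive density, the cubic (S.8) has roots $\omega$, $\bar\omega$ and a real root $-y$. Vieta's formulas give
$$x=(tw-1)y,\qquad2\operatorname{Re}\omega=twy,\qquad|\omega|^2=tw-1 .$$
Hence $|y|<1$ and $(\operatorname{Im}\omega)^2=P$. The density is $\sqrt P/(\pi t)$, and $f=2\operatorname{Re}\omega/(1+|\omega|^2)=y$.

Conversely, $P>0$ implies $tw>1$, and so $\partial_yx=t(2w^2-w)-1>0$. Taking imaginary parts in (S.8) shows that boundary values of $\omega$ satisfy
$$\tfrac t2\big(|\omega-1|^{-2}+|\omega+1|^{-2}\big)\le1 .$$
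At $\omega=-y$ the left side equals $1+\partial_yx>1$. The boundary value is thus a nonreal root, and the density is positive. Changing variables from $x$ to $y$ proves (4.1).

Expanding $1/(\omega^2-1)$ at infinity gives $\int xf\,\mathrm d\mu=1$, that is,
$$\int\Big(\frac{ty^2}{1-y^2}-y^2\Big)\mathrm d\mu=1 .$$
Jensen's inequality yields $tF\le1-F^2$. The best linear estimator in (2.1) gives $F\ge\gamma/(1+\gamma)$, and hence also $F<\gamma$.

Since $P=t^2w/4-(tw/2-1)^2$, we have $tw\to2$ uniformly on the support as $t\to0$. Therefore $1-F=\int w^{-1}\mathrm d\mu\sim t/2$.

It remains to show that $tF(1/t)$ is strictly increasing. The function $\sigma=\sqrt{P_+}$ is continuous, has compact support in $y\in(-1,1)$, and has locally integrable first derivatives. Multiplying by $2\sigma$ and using $y\,\partial_yw=2w(w-1)$, one checks that
$$\partial_t\Big(\frac{\sigma\,\partial_yx}t\Big)=\partial_y\Big(\frac{y\sigma(tw+2)}{2t^2}\Big).$$
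Put $d=y^2$ and $e=w-1$, so that $e=d+ed$. Integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\{tF(1/t)\}=\frac1{\pi t}\int Q\,\sigma\,\mathrm dy,\qquad Q=2te^2-3d .$$

For $l=1,2$, direct differentiation gives $\partial_y(yw^{-l}\sigma^3)=I_l\sigma$, where
$$I_1=t-1+te+3d-t^2e(1+e),\qquad I_2=t-1+(6-2t)d-5d^2-\tfrac12t^2(e+d).$$
Thus $\int I_l\,\sigma\,\mathrm dy=0$. It suffices to find a positive multiple of $Q$ that becomes positive almost everywhere on the support after adding multiples of $I_1$ and $I_2$.

*Case $t\le1$.* On the support $tw>1$, so $te>1-t$ and $d>1-t$. Hence
$$tQ+2I_1=2(1-t)(te-1)+3(2-t)d>(1-t)(6-5t)\ge0 .$$

*Case $1<t<2$.* Here
$$t^2Q+2tI_1-4(t-1)I_2=2(t-1)(2-t)-(2-t)(2t^2+7t-12)d+20(t-1)d^2 .$$
On this interval, $2t^2+7t-12\le10(t-1)$. The right side is therefore at least $(t-1)(2-t)(2-10d+20d^2)>0$.

*Case $t\ge2$.* Since $e\ge d$, for $y\ne0$ we have
$$(t-1)Q+I_1-I_2=t(t-2)\,e\,(e-d/2)+5d^2>0 .$$
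This completes the proof. ∎

### S5. Proof of Theorem 2

Let $\gamma\ge0$ be constant on classes, with $\gamma_0=0$. Let $m\in\mathcal I_k$ with $\gamma_k>0$, and put $\beta=\sum_{k'}\kappa_{k'}\gamma_{k'}^2/(1+\gamma_{k'})^2$. We claim that, up to $o(1)$,
$$\frac{\gamma_k}{1+\gamma_k}+\frac{\gamma_k\beta}{(1+\gamma_k)^2(1-\beta+2\gamma_k)}\le F_{m,p}(\gamma)\le\min\Big\{F\big(\max_{k'}\gamma_{k'}\big),\frac{\gamma_k}{\gamma_k+\kappa_0}\Big\}. \tag{S.9}$$

The first upper bound follows from monotonicity in $\gamma$. For the second, reveal all other active columns. Then $u_m$ is uniform on the unit sphere of a known subspace of dimension $|\mathcal I_0|+1$. Its posterior mean is parallel to the projection of $z_m$ on that subspace. The squared cosine between this projection and $u_m$ tends to $\gamma_k/(\gamma_k+\kappa_0)$.

For the lower bound, define
$$A=\sum_{j\ne m}\frac{\gamma_j}{(1+\gamma_j)^2}\Big(z_jz_j^\top-\frac{1+\gamma_j}p\mathbf I\Big),$$
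which is independent of $w_m$. Orthogonality gives $z_j^\top u_m=w_j^\top u_m$ for $j\ne m$, and $\mathbb E(z_i^\top z_j)^2=(1+\gamma_i+\gamma_j)/p$ for $i\ne j$. It follows that
$$\mathbb E\operatorname{tr}A=0,\qquad\mathbb Eu_m^\top Au_m\to-\beta,\qquad p^{-1}\mathbb E\operatorname{tr}A^2\to\beta-\beta^2,\qquad\limsup\mathbb E\|Au_m\|^2\le\beta+\beta^2 .$$
The residual $\varrho=u_m-\sqrt{\gamma_k}\,z_m/(1+\gamma_k)$ has $\mathbb E\|\varrho\|^2=1/(1+\gamma_k)$. Moreover,
$$\mathbb E\varrho^\top Az_m\to-\frac{\sqrt{\gamma_k}\,\beta}{1+\gamma_k},\qquad\limsup\mathbb E\|Az_m\|^2\le\beta(1-\beta+2\gamma_k).$$
Regressing $\varrho$ on $Az_m$ proves the lower bound in (S.9).

Denote the two sides of (S.9) by $\underline F_k$ and $\overline F_k$. Integrate (S.1) in $\gamma_k$ and let $p\to\infty$. For $q_k>0$, the one-sided derivatives of $\Psi$ in $q_k$ then lie between
$$\tfrac12\kappa_k\alpha_k\{\underline F_k(\alpha q)-q_k\}\quad\text{and}\quad\tfrac12\kappa_k\alpha_k\{\overline F_k(\alpha q)-q_k\}.$$
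Let $q$ be a maximizer and put $\gamma=\alpha q$. We obtain two facts.

* If $q_k>0$, then $\underline F_k(\gamma)\le q_k\le\overline F_k(\gamma)$.
* If $\alpha_k>1-\beta$, then $q_k>0$, because $\underline F_k$ has slope $1/(1-\beta)$ at $\gamma_k=0$.

For (i), suppose $\gamma_k=\max_{k'}\gamma_{k'}>0$. Then $q_k\le F(\gamma_k)<\gamma_k\le q_k$, a contradiction.

For (ii), every class with $\alpha_k>1$ has $q_k>0$ and $q_k\ge\gamma_k/(1+\gamma_k)$. This means $1+\gamma_k\ge\alpha_k$, so $\beta\ge\beta_0>0$. Every class with $\alpha_k>1-\beta_0$ therefore has $q_k>0$ and $q_k>\gamma_k/(1+\gamma_k)$. The last inequality is equivalent to $q_k>1-1/\alpha_k$.

For (iii), $q_k>0$ implies $q_k\le\alpha_kq_k/(\alpha_kq_k+\kappa_0)$, that is, $q_k\le1-\kappa_0/\alpha_k$. ∎

### S6. Proof of Theorem 3 and Calculation for Example 2

We have $\Psi'(q)=\frac\alpha2\{F(\alpha q)-q\}$. By Lemma S1, $F(\gamma)/\gamma$ decreases strictly and continuously from $1$ to $0$. If $\alpha\le1$, then $\Psi'<0$ on $(0,\infty)$. If $\alpha>1$, then $\Psi'$ changes sign exactly once, from positive to negative, where $F(\alpha q)/(\alpha q)=1/\alpha$. This gives uniqueness and continuity.

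The strict inequality is Theorem 2(ii). It implies $q\to1$ as $\alpha\to\infty$, so $1-q=1-F(\alpha q)\sim1/(2\alpha)$. ∎

For Example 2, take $t=1$ and substitute $u=1-y^2$. Then
$$1-F(1)=\frac1{2\pi}\int_{1/4}^1\sqrt{4u-1}\,\Big(\frac2{u^2}-\frac1u-1\Big)\mathrm du=\frac53-\frac{9\sqrt3}{4\pi}.$$
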